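# Accelerated gradient algorithms with dry friction: an order-optimal number of coordinate updates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In the inertial algorithms of Adly and Attouch, the dry friction potential $r\|\cdot\|_1$ thresholds the velocity, so some coordinates may stay still at each step. We ask how many coordinate updates such an algorithm makes during its whole run. Let $f:\mathbb R^n\to\mathbb R$ be convex, with an $L$-Lipschitz gradient for the Euclidean norm, and let $\Delta$ be a known bound on the initial gap. We add a static friction threshold slightly above the kinetic one, and raise both in stages. Nesterov's method then reaches $\|\nabla f\|_\infty\le\varepsilon$ with at most $82\sqrt{L\Delta}/\varepsilon$ iterations and $288L\Delta/\varepsilon^2$ coordinate updates in total, in every dimension. The first bound has the order of accelerated gradient methods. The second has the order of greedy coordinate descent, which no algorithm can improve on this class. We give corresponding results for weakly convex functions and, given bounds on a minimizer, for function values. Finally, we consider the unmodified soft-threshold iteration, started at rest with step $1/L$, on a quadratic function with a diagonally dominant Hessian. At most $32\|\nabla f(x_0)\|^2/r^2$ coordinates ever move, whatever the conditioning and the momentum coefficients in $[0,1]$.

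Mathematics Subject Classifications: 37N40, 65K05, 70F40, 90C25, 90C60.

Key words and phrases: inertial methods; dry friction; static friction; sparse updates; Nesterov acceleration; localization.

## 1 Introduction and preliminary results

We work in $\mathbb R^n$, with Euclidean norm $\|\cdot\|$. The function $f$ is differentiable, and $\nabla f$ is $L$-Lipschitz for this norm. We write $\|v\|_0$ for the number of nonzero coordinates of $v$. Constants in $O(\cdot)$ are absolute.

Adly and Attouch [2] derived optimization algorithms from the inclusion

$$\ddot x(t)+\gamma\dot x(t)+\partial\phi(\dot x(t))+\nabla f(x(t))\ni0,$$

whose stabilization is studied in [3], [8]. Their work and its successors, such as [1], [23], concern convergence and finite stopping. When $\phi=r\|\cdot\|_1$, each coordinate sticks or slips separately. This suggests a different question: *how many coordinates does the algorithm move, and can it move few of them while keeping an accelerated rate?*

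**Definition 1.1** *For a sequence $(x_k)$, put $v_k=x_k-x_{k-1}$. Its number of updates and its length up to time $N$ are*

$$U_N=\sum_{k=1}^N\|v_k\|_0,\qquad \ell_N=\sum_{k=1}^N\|v_k\|_1 .$$

As is customary in mechanics, we allow the static threshold $r+\theta$ to exceed the kinetic threshold $r$. For $r,\theta\ge0$, set

$$T_{r,\theta}(t)=\begin{cases}0&\text{if }|t|\le r+\theta,\\ t-r\operatorname{sign}(t)&\text{if }|t|>r+\theta.\end{cases}$$

This map acts on vectors coordinatewise, and $T_r:=T_{r,0}$ is soft thresholding. We study the following iteration.

> **(ISF): Inertial algorithm with Static Friction**
>
> *Data:* $r>0$, $\theta\ge0$, $(\beta_k)\subset[0,1]$, $x_0\in\mathbb R^n$, $v_0=0$.
>
> $y_k=x_k+\beta_kv_k$
>
> $v_{k+1}=\frac1L\,T_{r,\theta}\big(L\beta_kv_k-\nabla f(y_k)\big)$
>
> $x_{k+1}=x_k+v_{k+1}$

With $\theta=0$, $\beta_k=1/(1+h\gamma)$ and $L=(1+h\gamma)/h^2$, this is the algorithm (IPGDF-NF) of [2, Section 4.1] for $\phi=r\|\cdot\|_1$, started at rest. The next lemma follows directly from the definition of $T_{r,\theta}$.

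**Lemma 1.1** *The friction force $\xi_{k+1}:=L(y_k-x_{k+1})-\nabla f(y_k)$ satisfies, for every $k\ge0$ and every $i$,*

$$\|\xi_{k+1}\|_\infty\le r+\theta,\qquad \xi_{k+1,i}\,v_{k+1,i}=r|v_{k+1,i}|,\qquad \theta\|v_{k+1}\|_0\le L\|v_{k+1}\|_1 .$$

The link between dry friction and Ekeland's principle [11] is pointed out in [2]. We use it to measure progress.

**Definition 1.2** *The Ekeland gap of $f$ at level $\sigma\ge0$ is*

$$G_\sigma(x)=\sup_z\big\{f(x)-f(z)-\sigma\|z-x\|_1\big\}.$$

In particular, $G_0(x)=f(x)-\inf f$.

**Lemma 1.2** *For every $x$, we have $\|\nabla f(x)\|_\infty\le\sigma+\sqrt{2LG_\sigma(x)}$.*

**Proof.** Suppose that $|\partial_if(x)|=\sigma+t$ with $t>0$. Obtain $z$ by moving coordinate $i$ a distance $t/L$ against the sign of $\partial_if(x)$. The descent lemma gives $f(x)-f(z)-\sigma t/L\ge t^2/(2L)$. ■

Our main result concerns a convex $f$ with $f(x_0)-\inf f\le\Delta$. Put $K=L\Delta/\varepsilon^2$. We obtain $\|\nabla f(x)\|_\infty\le\varepsilon$ with

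$$O(\sqrt K)\ \text{ iterations}\qquad\text{and}\qquad O(K)\ \text{ updates in total}.\tag{1.1}$$

In the worst case, every acceptable $x$ already differs from $x_0$ in a number of coordinates of order $K$. To our knowledge, the two bounds in (1.1) have not been obtained together. The relevant earlier methods are the following.

a) Greedy coordinate descent (see [22]) makes $O(K)$ updates, but also takes $O(K)$ iterations. The worst-case guarantees of its accelerated variants [19], [20] depend on $n$. Garber [13] obtains linear rates with sparse updates when the minimizer is itself sparse.

b) The method of Kim and Fessler [15] needs $O(\sqrt K)$ iterations, even for the Euclidean norm of the gradient. It may change all $n$ coordinates at each of them.

c) The closest result is conditional gradient sliding, due to Lan and Zhou [17]. For function values on an $\ell_1$ ball, it combines an accelerated number of gradients with the number of vertices used by the Frank–Wolfe method. However, each outer iteration rescales all the nonzero coordinates, so the resulting bound on $U_N$ is the product of the two counts. Its inner steps are also sequential, and each searches over the coordinates. The iteration (ISF) uses no rescaling and no search.

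Section 2 proves (1.1) and the optimality of the update count. Section 3 treats weakly convex functions and function values. Section 4 returns to $\theta=0$ and proves that, for diagonally dominant quadratics, the entire motion stays within a set of coordinates whose size is bounded independently of the conditioning. Section 5 lists some remaining questions.

## 2 Acceleration with an order-optimal number of updates

In this section $f$ is convex. The *Nesterov coefficients* [21], [6] are given by

$$t_0=0,\qquad t_{k+1}=\tfrac12\Big(1+\sqrt{1+4t_k^2}\Big),\qquad \beta_0=0,\qquad\beta_k=\frac{t_k-1}{t_{k+1}}\quad(k\ge1).\tag{2.1}$$

Thus $t_{k+1}^2-t_{k+1}=t_k^2$, and $t_k\ge(k+1)/2$ for $k\ge1$.

### 2.1 Energy estimates

Item (i) below adapts the finite length argument of [2]. For item (ii), we insert the friction potential into the classical Lyapunov function of [21], [6].

**Theorem 2.1** *Let $f$ be convex, and let $(x_k)$ be generated by (ISF).*

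*(i) For every $N$,*

$$r\ell_N\le f(x_0)-f(x_N),\qquad \theta U_N\le L\ell_N.\tag{2.2}$$

*If $\inf f>-\infty$, then $(x_k)$ converges to a point $x_\infty$ with $\|\nabla f(x_\infty)\|_\infty\le r+\theta$. If moreover $\theta>0$, it reaches this point in finitely many steps.*

*(ii) With the coefficients (2.1), for every $N\ge1$ and every $z\in\mathbb R^n$,*

$$f(x_N)-f(z)-(r+\theta)\|z-x_N\|_1\le\frac{2L\|z-x_0\|^2}{(N+1)^2}+\theta\ell_N.\tag{2.3}$$

**Proof.** The descent lemma at $y_k$ and convexity give, for every $w$,

$$f(x_{k+1})\le f(w)+\langle\nabla f(y_k),x_{k+1}-w\rangle+\tfrac L2\|x_{k+1}-y_k\|^2 .$$

Substituting $\nabla f(y_k)=L(y_k-x_{k+1})-\xi_{k+1}$, we get

$$f(x_{k+1})+\tfrac L2\|x_{k+1}-w\|^2\le f(w)+\tfrac L2\|y_k-w\|^2+\langle\xi_{k+1},w-x_{k+1}\rangle.\tag{2.4}$$

(i) Take $w=x_k$. By Lemma 1.1 and $\beta_k\le1$,

$$f(x_{k+1})+\tfrac L2\|v_{k+1}\|^2+r\|v_{k+1}\|_1\le f(x_k)+\tfrac L2\|v_k\|^2.$$

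Summation gives the first inequality in (2.2), and Lemma 1.1 gives the second. If $f$ is bounded below, the total length is finite. Hence $x_k$ and $y_k$ have a common limit $x_\infty$, and $\xi_k\to-\nabla f(x_\infty)$. If $\theta>0$, the total number of updates is finite as well.

(ii) Put $u_k=x_k+(t_k-1)v_k$, so that $u_0=x_0$. Take $w=(1-t_{k+1}^{-1})x_k+t_{k+1}^{-1}z$. Then

$$t_{k+1}(x_{k+1}-w)=u_{k+1}-z,\qquad t_{k+1}(y_k-w)=u_k-z,$$

$$t_{k+1}^2(w-x_{k+1})=-t_k^2v_{k+1}+t_{k+1}(z-x_{k+1}).$$

Set $A_k=t_k^2(f(x_k)-f(z))+\frac L2\|u_k-z\|^2$ and $\bar r=r+\theta$. Multiply (2.4) by $t_{k+1}^2$, and use convexity to bound $f(w)$. Lemma 1.1 yields

$$A_{k+1}\le A_k-t_k^2r\|v_{k+1}\|_1+t_{k+1}\bar r\|z-x_{k+1}\|_1 .$$

Now let $\mathcal E_k=A_k-t_k^2\bar r\|z-x_k\|_1$. Since $t_{k+1}^2-t_{k+1}=t_k^2$, the triangle inequality gives

$$\mathcal E_{k+1}-\mathcal E_k\le t_k^2\big(\bar r\|z-x_k\|_1-\bar r\|z-x_{k+1}\|_1-r\|v_{k+1}\|_1\big)\le t_k^2\theta\|v_{k+1}\|_1 .$$

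Therefore $\mathcal E_N\le\frac L2\|x_0-z\|^2+t_N^2\theta\ell_N$. Division by $t_N^2$ proves (2.3). ■

### 2.2 Length and Ekeland gap

Static friction bounds the number of updates, but it creates the error $\theta\ell_N$ in (2.3), which does not decrease with $N$. To remove this error, we restart with a higher threshold. The next lemma shows that a small gap forces a short path, and that a short path produces a smaller gap at a higher level.

**Lemma 2.1** *Let $f$ be convex, $D>0$ and $0<c\le r$. Run (ISF) with (2.1) and $\theta=c/16$ for $N\ge1$ steps, where $N+1\ge8\sqrt{LD}/c$.*

*(i) If $G_{r-c}(x_0)\le D$, then $\ell_N\le D/c$.*

*(ii) If $\ell_N\le D/c$, then $U_N\le16LD/c^2$ and $G_{r+c/2}(x_N)\le D/8$.*

**Proof.** (i) By (2.2) and Definition 1.2,

$$r\ell_N\le f(x_0)-f(x_N)\le D+(r-c)\ell_N.$$

(ii) The bound on $U_N$ follows from (2.2). Let $\Phi(z)$ denote the left-hand side of (2.3). It is concave, and $\Phi(x_N)=0$. Put $\varrho=D/(3c)$.

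If $\|z-x_N\|_1\le\varrho$, then $\|z-x_0\|\le\varrho+\ell_N\le4D/(3c)$. So (2.3) gives

$$\Phi(z)\le\frac D{18}+\frac D{16}\le\frac D8.$$

If $\|z-x_N\|_1>\varrho$, concavity along the segment $[x_N,z]$ gives

$$\Phi(z)\le\frac D{8\varrho}\|z-x_N\|_1=\frac{3c}8\|z-x_N\|_1.$$

In both cases $\Phi(z)\le\frac D8+\frac{3c}8\|z-x_N\|_1$. Since $\theta+3c/8\le c/2$, the claim follows. ■

### 2.3 Increasing the friction in stages

Suppose that $f(x_0)-\inf f\le\Delta$, and put $K=L\Delta/\varepsilon^2$. If $K<1/2$, Lemma 1.2 with $\sigma=0$ shows that $x_0$ is already acceptable. Otherwise we use the following algorithm.

> **(ISF-stages), with data $(f,L,\Delta,\varepsilon)$**
>
> Let $J$ be the least integer $J\ge1$ such that $2^J\ge2K$.
>
> For $j=0,\dots,J-1$, set $c_j=2^{-j}\varepsilon/3$. Start (ISF) at rest from the current point, with the coefficients (2.1) and with
>
> $r=\varepsilon-2c_j,\qquad\theta=c_j/16.$
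>
> Run it for $N_j=\big\lfloor24\sqrt{2^{-j}K}\big\rfloor$ steps.

This schedule is analogous to the recursive regularization of Allen-Zhu [4] and of Lan, Ouyang and Zhang [16], with friction in place of quadratic penalties.

**Theorem 2.2** *Let $f$ be convex with an $L$-Lipschitz gradient. Suppose that $f(x_0)-\inf f\le\Delta$ and $K=L\Delta/\varepsilon^2\ge1/2$. The last point $x$ of (ISF-stages) satisfies $\|\nabla f(x)\|_\infty\le\varepsilon$. Over the whole run:*

*(i) there are at most $82\sqrt K$ iterations, each using one gradient;*

*(ii) there are at most $288K$ coordinate updates;*

*(iii) the length is at most $4\Delta/\varepsilon$.*

**Proof.** Let $x^j$ be the point reached after $j$ stages. Put $D_j=8^{-j}\Delta$ and $\sigma_j=\varepsilon(1-2^{-j})$. The threshold $r_j=\varepsilon-2c_j$ of stage $j$ satisfies

$$r_j-c_j=\sigma_j\ge0,\qquad r_j+c_j/2=\sigma_{j+1}.$$

Also $LD_j/c_j^2=9\cdot2^{-j}K$, so $N_j+1\ge8\sqrt{LD_j}/c_j$. For $j<J$ we have $2^{-j}K\ge1/2$, so $N_j\ge1$.

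Initially $G_{\sigma_0}(x^0)\le D_0$. By Lemma 2.1 and induction, stage $j$ has length at most $D_j/c_j=3\cdot4^{-j}\Delta/\varepsilon$, makes at most $144\cdot2^{-j}K$ updates, and ends with $G_{\sigma_{j+1}}(x^{j+1})\le D_{j+1}$. Summing gives (ii) and (iii). Item (i) follows from $24/(1-2^{-1/2})<82$. Finally, by Lemma 1.2,

$$\|\nabla f(x^J)\|_\infty\le\varepsilon(1-2^{-J})+\varepsilon2^{-J}\sqrt{2K\,2^{-J}}\le\varepsilon.\qquad■$$

**Remark 2.1** The points where the gradient is evaluated also change sparsely, because $y_k-y_{k-1}=(1+\beta_k)v_k-\beta_{k-1}v_{k-1}$. Here a restart is read as $\beta_k=0$. Suppose that each variable enters at most $\omega$ partial derivatives of $f$, in a known pattern. After the first gradient, the run then needs at most $576\,\omega K$ partial derivatives. This is the order of the bound for greedy coordinate descent, but the evaluations fall into only $82\sqrt K$ parallel rounds.

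### 2.4 An example: optimality of the update count

Let $K\ge2$, $n=\lfloor K/2\rfloor$, $x_0=0$, and

$$f(x)=\frac L2\|x\|^2-2\varepsilon\sum_{i=1}^nx_i .$$

Then $f(0)-\min f=2n\varepsilon^2/L\le\Delta$. The condition $\|\nabla f(x)\|_\infty\le\varepsilon$ forces every coordinate of $x$ to be at least $\varepsilon/L$. Any sequence from $0$ to such a point makes at least $n\ge K/4$ updates and has length at least $\Delta/(4\varepsilon)$. Thus (ii) and (iii) in Theorem 2.2 are optimal up to absolute constants, even among algorithms that know $f$ completely.

## 3 Weakly convex functions, function values

### 3.1 The weakly convex case

Suppose that $f+\frac m2\|\cdot\|^2$ is convex, with $0<m\le L$. We combine Section 2 with the usual proximal point reduction.

> **(ISF-weakly convex)**
>
> Set $D=\min\{\Delta,\varepsilon^2/(16m)\}$ and $\bar x=x_0$.
>
> 1. Put $F=f+\frac m2\|\cdot-\bar x\|^2$. From $\bar x$, run stage $0$ of (ISF-stages) with data $(F,2L,D,\varepsilon/2)$.
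> 2. If its length exceeds $6D/\varepsilon$, take its last point as the new $\bar x$ and return to step 1. Otherwise run the remaining stages for $F$, and stop.

**Theorem 3.1** *Let $\nabla f$ be $L$-Lipschitz and let $f+\frac m2\|\cdot\|^2$ be convex, with $0<m\le L$. Suppose that $f(x_0)-\inf f\le\Delta$ and $K=L\Delta/\varepsilon^2\ge1/2$. The algorithm above returns $x$ with $\|\nabla f(x)\|_\infty\le\varepsilon$ after*

$$O\big(\sqrt K+K\sqrt{m/L}\big)\ \text{ iterations}\qquad\text{and}\qquad O(K)\ \text{ updates}.$$

**Proof.** Each $F$ is convex with a $2L$-Lipschitz gradient. The parameter of (ISF-stages) is $K'=8LD/\varepsilon^2$, which lies in $[1/2,8K]$. Stage $0$ uses $r=\varepsilon/6$ and $\theta=\varepsilon/96$.

Consider a run of stage $0$ with last point $x'$ and length $\ell>6D/\varepsilon$. By (2.2),

$$f(\bar x)-f(x')\ge F(\bar x)-F(x')\ge\varepsilon\ell/6>D.$$

There are therefore at most $\Delta/D$ such runs, and their total length is at most $6\Delta/\varepsilon$. By (2.2), they make $O(K)$ updates altogether.

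The proof of Theorem 2.2 uses the initial gap only to bound the length of stage $0$. In the final run, that bound is supplied by the test in step 2. Hence this run makes at most $288K'$ updates, and it ends at a point $x$ such that

$$\|\nabla F(x)\|_\infty\le\varepsilon/2,\qquad\|x-\bar x\|_1\le8D/\varepsilon\le\varepsilon/(2m).$$

Since $\nabla f(x)=\nabla F(x)-m(x-\bar x)$, we get $\|\nabla f(x)\|_\infty\le\varepsilon$. The total number of iterations is at most

$$(24\Delta/D+82)\sqrt{K'}=O\Big(\frac{\Delta\sqrt L}{\varepsilon\sqrt D}\Big)=O\big(\sqrt K+K\sqrt{m/L}\big).\qquad■$$

### 3.2 Convergence of the values

Let $f$ be convex, and take $x_0=0$. Suppose that we know $0<R_2\le R_1$ such that

$$C=\{x:\ \|x\|\le R_2,\ \|x\|_1\le R_1\}$$

contains a global minimizer $x^*$ of $f$. Put $F=f+2L\operatorname{dist}(\cdot,C)^2$. This function is convex, its gradient is $5L$-Lipschitz, and $\min F=F(x^*)=\min f$.

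> **(ISF-values)**
>
> For $j=0,1,\dots$, as long as $D_j:=(3/4)^jLR_2^2/2$ exceeds $\delta$:
>
> 1. Start (ISF) for $(F,5L)$ at rest from the current point, with (2.1), $r=D_j/(40R_1)$ and $\theta=r/20$. Run it for $N=\lfloor20R_2\sqrt{L/D_j}\rfloor$ steps.
> 2. Project its last point onto $C$.

**Theorem 3.2** *Let $f$ be convex with an $L$-Lipschitz gradient and a global minimizer in $C$. For $\delta>0$, (ISF-values) returns $x$ with $f(x)-\min f\le\delta$ after*

$$O\big(R_2\sqrt{L/\delta}\big)\ \text{ gradient evaluations}\qquad\text{and}\qquad O(LR_1^2/\delta)\ \text{ updates},$$

*including the updates made by the projections.*

**Proof.** We show that stage $j$ starts at a point of $C$ where $f-\min f\le D_j$. For $j=0$ this is the descent lemma at $x^*$.

Assume it for $j$. Write $D=D_j$ and $\eta=F(x_N)-\min f$, where $x_N$ is the last point of step 1. By (2.2), $r\ell_N\le D-\eta$. The starting point is within $2R_2$ of $x^*$ in the Euclidean norm, and within $2R_1$ in the $\ell_1$ norm. So (2.3) with $z=x^*$ gives

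$$\eta\le(r+\theta)(2R_1+\ell_N)+\frac D{10}+\theta\ell_N\le\frac{21D}{400}+\frac D{10}+\frac{11}{10}(D-\eta).$$

Hence $\eta\le3D/5$.

Let $x^+$ be the projection of $x_N$. Put $g=f(x_N)-\min f$ and $d=\|x^+-x_N\|$. Since $\|\nabla f(x_N)\|\le\sqrt{2Lg}$, the descent lemma and the Cauchy–Schwarz inequality give

$$f(x^+)-\min f\le\big(\sqrt g+d\sqrt{L/2}\big)^2\le\tfrac54(g+2Ld^2)=\tfrac54\eta\le\tfrac34D.$$

This completes the induction.

By (2.2), step 1 makes at most $5LD_j/(r\theta)=O(LR_1^2/D_j)$ updates. Projection onto $C$ keeps zero coordinates at zero, because setting a coordinate to zero preserves membership in $C$. So the projection changes no more coordinates than step 1 has updated in stages $0,\dots,j$, which is again $O(LR_1^2/D_j)$. Both counts in the theorem follow by summing geometric series over $D_j>\delta$. ■

**Remark 3.1** Neither count can be improved in terms of the parameters that it contains.

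For gradients, every deterministic method with $N\ge1$ first-order queries, in dimension at least $N+1$, has worst-case error at least an absolute constant times $LR_2^2/N^2$ [10].

For updates, we adapt the standard sparsity example (see [14]). Let $\delta\le LR_2^2/8$, $t=8\delta/(LR_1)$ and $n=\lfloor R_1/t\rfloor$. Take $x^*=(t,\dots,t)$ and $f=\frac L2\|\cdot-x^*\|^2$. Then $x^*\in C$ and $f(0)\ge2\delta$. So $f(x)\le\delta$ requires $\|x\|_0\ge n/2\ge LR_1^2/(32\delta)$.

## 4 Localization for diagonally dominant quadratic functions

We now take $\theta=0$, which is the friction law of [2]. A coordinate may then be updated infinitely often. For example, $f(x)=x^2/2$, $L=2$, $\beta_k=0$ and $x_0=2r$ give $x_k=r+2^{-k}r$. We therefore count the *distinct* coordinates that move.

### 4.1 The set of moving coordinates

**Theorem 4.1** *Let $f(x)=\frac12\langle Qx,x\rangle-\langle b,x\rangle$, where $Q$ is symmetric, $\|Q\|\le L$, and $Q_{ii}\ge\sum_{j\ne i}|Q_{ij}|$ for every $i$. Run (ISF) with $\theta=0$ and any sequence $(\beta_k)\subset[0,1]$. Let*

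$$S=\{i:\ v_{k,i}\ne0\text{ for some }k\}.$$

*For $0\le a<r$, put*

$$B_a=\|T_a\nabla f(x_0)\|_1+\frac4{r-a}\|T_r\nabla f(x_0)\|^2.$$

*Then:*

*(i) $\|T_a\nabla f(x_k)\|_1\le B_a$ for every $k$;*

*(ii) $|S|\le2B_a/(r-a)$. In particular, $|S|\le32\|\nabla f(x_0)\|^2/r^2$.*

The proof uses two classical tools: the energy of the equation differentiated in time, familiar from wave equations with monotone damping [7], and a discrete Kato inequality. We combine them through an $\ell_1$ functional that can increase only when a coordinate stops or reverses. Each increase is paid for by dissipated energy.

**Proof.** Dividing $f$, $r$ and $a$ by $L$, we may take $L=1$. Both $Q$ and $P=I-Q$ then have their spectrum in $[0,1]$. Write $\|w\|_P^2=\langle Pw,w\rangle$, and similarly for $Q$. Put $c=r-a$ and $\rho_k=-\nabla f(x_k)$. For $k\ge1$, put

$$g_k=v_k-\beta_{k-1}v_{k-1},\qquad e_k=\rho_k-\xi_k .$$

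The iteration reads $v_{k+1}+\xi_{k+1}=\rho_k+\beta_kPv_k$. Consequently

$$\rho_{k+1}=\rho_k-Qv_{k+1},\qquad e_{k+1}=Pg_{k+1},\qquad g_1=v_1=T_r\rho_0.\tag{4.1}$$

*a) Dissipation.* For $k\ge1$, (4.1) gives

$$P(g_{k+1}-g_k)+Qv_{k+1}+\xi_{k+1}-\xi_k=0.$$

Let $E_k=\frac12\|g_k\|_P^2+\frac12\|v_k\|_Q^2$, so that $E_1=\frac12\|v_1\|^2$. Taking the scalar product with $g_{k+1}$ and using $\beta_k\le1$, we obtain

$$E_{k+1}+\tfrac12\|g_{k+1}-g_k\|_P^2+\tfrac12\|g_{k+1}\|_Q^2+\langle\xi_{k+1}-\xi_k,g_{k+1}\rangle\le E_k.\tag{4.2}$$

For $k\ge2$, define

$$d_{k,i}=\tfrac12(e_{k,i}-e_{k-1,i})^2+\tfrac12(g_{k,i}-e_{k,i})^2+(\xi_{k,i}-\xi_{k-1,i})g_{k,i}.$$

The last term is nonnegative, because Lemma 1.1 gives

$$(\xi_{k,i}-\xi_{k-1,i})v_{k,i}\ge0\ge(\xi_{k,i}-\xi_{k-1,i})v_{k-1,i}.$$

We have $e_k-e_{k-1}=P(g_k-g_{k-1})$ and $g_k-e_k=Qg_k$. Since $P^2\preceq P$ and $Q^2\preceq Q$, (4.2) implies

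$$\sum_{k\ge2}\sum_id_{k,i}\le\tfrac12\|v_1\|^2,\qquad\|e_k\|^2\le\|v_1\|^2\quad(k\ge1).\tag{4.3}$$

*b) The end of a slip.* Fix a coordinate, and omit its index in this step. We say that a slip ends at $k$ if $v_k\ne0$ and $v_kv_{k+1}\le0$. In that case put

$$p=-\operatorname{sign}(v_k)e_k,\qquad W_k=\begin{cases}d_{k+1}&\text{if }v_{k+1}\ne0,\\ d_{k+1}+d_{k+2}&\text{if }v_{k+1}=0.\end{cases}$$

When $v_{k+1}=0$, no slip ends at $k+1$. So each $d_j$ occurs in at most one $W_k$. We claim that

$$(p-c/2)_+\le3W_k/c.\tag{4.4}$$

Set $\lambda=c/3\le2r$. It suffices to prove $\lambda p\le W_k+\frac32\lambda^2$. By symmetry we may assume $v_k>0$, so that $\xi_k=r$. We apply $\lambda s\le\frac12s^2+\frac12\lambda^2$ to the terms of

$$\begin{aligned}p+g_{k+1}&=(e_{k+1}-e_k)+(g_{k+1}-e_{k+1}),\\ p+g_{k+2}&=(e_{k+1}-e_k)+(e_{k+2}-e_{k+1})+(g_{k+2}-e_{k+2}).\end{aligned}$$

If $v_{k+1}<0$, then $\xi_{k+1}=-r$ and $g_{k+1}<0$. The last term of $d_{k+1}$ equals $2r|g_{k+1}|$, and the first identity gives $\lambda p\le d_{k+1}+\lambda^2$.

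If $v_{k+1}=0$, let $\Sigma$ be the sum of the four square terms in $W_k$, and let $u=\min\{-g_{k+1},-g_{k+2}\}$. The two identities give

$$\lambda p\le\Sigma+\tfrac32\lambda^2+\lambda u.$$

This is enough when $u\le0$. When $u>0$, we have $v_{k+2}=g_{k+2}<0$, so $\xi_{k+2}=-r$. Then

$$W_k-\Sigma=(r-\xi_{k+1})|g_{k+1}|+(r+\xi_{k+1})|g_{k+2}|\ge2ru\ge\lambda u.$$

This proves (4.4).

*c) An $\ell_1$ functional.* Let $S_k$ be the set of coordinates that have moved at one of the times $1,\dots,k$. Put $\bar\psi(s)=\max\{|s|-a,c/2\}$, and define the convex functions

$$\psi_{k,i}(s)=\begin{cases}(|s|-a)_+&\text{if }i\notin S_k,\\ \operatorname{sign}(v_{k,i})\,s-a&\text{if }v_{k,i}\ne0,\\ \bar\psi(s)&\text{if }i\in S_k\text{ and }v_{k,i}=0.\end{cases}$$

All of them are bounded above by $\bar\psi$. Set $H_k=\sum_i\psi_{k,i}(\rho_{k,i})$, so that $H_0=\|T_a\rho_0\|_1$.

Choose $\zeta_i\in\partial\psi_{k+1,i}(\rho_{k+1,i})$. Then $|\zeta_i|\le1$ and $\zeta_iv_{k+1,i}=|v_{k+1,i}|$. Diagonal dominance gives the Kato inequality

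$$\langle\zeta,Qv_{k+1}\rangle\ge\sum_i|v_{k+1,i}|\Big(Q_{ii}-\sum_{j\ne i}|Q_{ij}|\Big)\ge0.$$

By convexity and (4.1), it follows that

$$H_{k+1}\le\sum_i\psi_{k+1,i}(\rho_{k,i}).\tag{4.5}$$

Unless a slip of coordinate $i$ ends at $k$, we have $\psi_{k+1,i}\le\psi_{k,i}$ everywhere. Indeed, the function is then either unchanged or replaced by one of its affine minorants.

For any coordinate with $v_{k,i}\ne0$, put $p=-\operatorname{sign}(v_{k,i})e_{k,i}$. Then $\operatorname{sign}(v_{k,i})\rho_{k,i}=r-p$, and

$$\bar\psi(\rho_{k,i})-\psi_{k,i}(\rho_{k,i})=\max\{0,\ 2(p-r),\ p-c/2\}\le2(p-c/2)_+.\tag{4.6}$$

By (4.4)–(4.6), the end of a slip contributes at most $6W_k/c$ to the increase of $H$. Using (4.3), we conclude that, for every $N$,

$$H_N\le H_0+3\|v_1\|^2/c.$$

*d) Conclusion.* At time $N$, replace $\psi_{N,i}$ by $\bar\psi$ for each moving coordinate. Since $2(p-c/2)_+\le p^2/c$, (4.6) and (4.3) show that this adds at most $\|v_1\|^2/c$. Therefore

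$$\sum_{i\notin S_N}(|\rho_{N,i}|-a)_++\sum_{i\in S_N}\max\{|\rho_{N,i}|-a,\ c/2\}\le B_a .$$

The left-hand side is at least $\|T_a\rho_N\|_1$, and it is also at least $c|S_N|/2$. This proves (i) and the first bound in (ii). For the second, take $a=r/2$ and use

$$(s-r/2)_++\tfrac8r(s-r)_+^2\le\tfrac8rs^2\qquad(s\ge0).\qquad■$$

**Remark 4.1** The order of the last bound is sharp. If every coordinate of $\nabla f(x_0)$ equals $2r$, then all $n=\|\nabla f(x_0)\|^2/(4r^2)$ coordinates move at the first step.

**Remark 4.2** Suppose that $Q$ is diagonally dominant by rows and self-adjoint for a weighted product $\sum_iw_ix_iy_i$, with $w_i>0$. Take the gradient and the norms with these weights. Multiplying each coordinate inequality by $w_i$, the same proof bounds $\sum_{i\in S}w_i$.

With degrees as weights, this covers the PageRank quadratic on an undirected graph, where locality without inertia goes back to Andersen, Chung and Lang [5]. For FISTA, which thresholds the position, the work bound of [12] assumes that the iterates remain confined. Theorem 4.1 proves confinement when the velocity is thresholded. We claim no improvement on the running times of the dedicated PageRank algorithms [9], [18], [24].

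### 4.2 An example without diagonal dominance

On $\mathbb R\times\mathbb R^q$, consider

$$f(t,z)=\frac{t^2}{2q}-4rt+\frac12\sum_{i=1}^q\Big(z_i-\frac tq\Big)^2.$$

This quadratic is strongly convex, its gradient is $3$-Lipschitz, and $\|\nabla f(0)\|=4r$. Suppose that $\|\nabla f(t,z)\|_\infty\le r$. Then $|z_i-t/q|\le r$ for every $i$, and

$$\Big|\frac tq-4r-\frac1q\sum_i\Big(z_i-\frac tq\Big)\Big|\le r.$$

Hence $t/q\ge2r$ and $z_i\ge r$ for every $i$. By Theorem 2.1(i), the iteration with $\theta=0$ started at $0$ must move all $q+1$ coordinates. Since $q$ is arbitrary, Theorem 4.1(ii) fails for general convex quadratics.

## 5 Conclusion, perspective

Kinetic friction bounds the $\ell_1$ length of an accelerated trajectory, and static friction converts this length into a count of updates. Raising the thresholds in stages removes the resulting error at a summable cost. For diagonally dominant quadratics, kinetic friction alone already limits the set of coordinates that move.

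Several questions remain. We have not shown that $\sqrt K$ iterations are necessary in Theorem 2.2, since the classical lower bounds concern the Euclidean norm of the gradient. Our update counts use the Euclidean constant $L$, whereas greedy methods can use the smaller smoothness constant for the $\ell_1$ norm. We do not know whether that refinement is compatible with acceleration. Finally, the energy inequality (4.2) relies on a constant Hessian, and localization for nonquadratic functions with diagonally dominant Hessians is left open.

## References

[1] S. Adly, *Dry-friction inertial dynamics with implicit Hessian-driven damping: finite-time stabilization, shadowing, and proximal discretization*, arXiv:2608.22612 (2026).

[2] S. Adly, H. Attouch, *Finite convergence of proximal-gradient inertial algorithms with dry friction damping*, hal-02388038 (2019).

[3] S. Adly, H. Attouch, A. Cabot, *Finite time stabilization of nonlinear oscillators subject to dry friction*, in Nonsmooth Mechanics and Analysis, Springer, 2006, pp. 289–304.

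[4] Z. Allen-Zhu, *How to make the gradients small stochastically: even faster convex and nonconvex SGD*, NeurIPS, 2018.

[5] R. Andersen, F. Chung, K. Lang, *Local graph partitioning using PageRank vectors*, FOCS, 2006, pp. 475–486.

[6] A. Beck, M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., 2 (2009), pp. 183–202.

[7] H. Brézis, *Problèmes unilatéraux*, J. Math. Pures Appl., 51 (1972), pp. 1–168.

[8] A. Cabot, *Stabilization of oscillators subject to dry friction: finite time convergence versus exponential decay results*, Trans. Amer. Math. Soc., 360 (2008), pp. 103–121.

[9] G. Cui, Z. Wei, M. Yang, *Revisiting local push: faster algorithms and optimal query complexity for PageRank and effective resistance*, arXiv:2609.12076 (2026).

[10] Y. Drori, *The exact information-based complexity of smooth convex minimization*, J. Complexity, 39 (2017), pp. 1–16.

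[11] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[12] K. Fountoulakis, D. Martínez-Rubio, *Complexity of classical acceleration for $\ell_1$-regularized PageRank*, arXiv:2602.21138 (2026).

[13] D. Garber, *First-order sparse convex optimization: better rates with sparse updates*, arXiv:2506.19075 (2025).

[14] M. Jaggi, *Revisiting Frank–Wolfe: projection-free sparse convex optimization*, ICML, 2013.

[15] D. Kim, J. A. Fessler, *Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions*, J. Optim. Theory Appl., 188 (2021), pp. 192–219.

[16] G. Lan, Y. Ouyang, Z. Zhang, *Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization*, arXiv:2310.12139 (2023).

[17] G. Lan, Y. Zhou, *Conditional gradient sliding for convex optimization*, SIAM J. Optim., 26 (2016), pp. 1379–1409.

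[18] R.-H. Li, Q. Xu, Y. Yang, J. Zhou, *Nearly optimal Personalized PageRank computation*, arXiv:2610.06959 (2026).

[19] F. Locatello, A. Raj, S. P. Karimireddy, G. Rätsch, B. Schölkopf, S. U. Stich, M. Jaggi, *On matching pursuit and coordinate descent*, arXiv:1803.09539 (2018).

[20] H. Lu, R. M. Freund, V. Mirrokni, *Accelerating greedy coordinate descent methods*, arXiv:1806.02476 (2018).

[21] Y. Nesterov, *A method of solving a convex programming problem with convergence rate $O(1/k^2)$*, Soviet Math. Dokl., 27 (1983), pp. 372–376.

[22] Y. Nesterov, *Efficiency of coordinate descent methods on huge-scale optimization problems*, SIAM J. Optim., 22 (2012), pp. 341–362.

[23] L. T. Nguyen, A. Eberhard, X. Yu, C. Li, *Fast gradient algorithm with dry-like friction and nonmonotone line search for nonconvex optimization problems*, arXiv:2608.05653 (2026).

[24] B. Zhou, *Accelerated local algorithms for personalized and regularized PageRank*, arXiv:2609.14918 (2026).
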